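# The full sequence of relaxation transitions for a Metropolis random walk in a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle in the box $[-1,1]$ attempts jumps drawn uniformly from $[-a,a]$, and stays in place when a jump would take it outside. For $0<a<2$, the Master operator has a continuum ending at $1/2$ and a number $\mathcal N(a)$ of relaxation eigenvalues in $(1/2,1)$. Chepelianskii, Majumdar, Schawe and Trizac solved this model for $a\ge 2/3$ and described the change of $\mathcal N$ from 1 to 2 at $a=1$. We describe all the subsequent transitions. As $a$ decreases, $\mathcal N$ increases by exactly one at each point of a sequence $a_1=2>a_2=1>a_3>\cdots$, is constant in between, and gains odd and even modes in turn. For $n\ge3$, the point $a_n$ is determined by an explicit integral kernel, and the new eigenvalue leaves the continuum with a gap asymptotic to $C_n\exp[-b_na_n^2/(2(a_n-a))]$. Up to errors exponentially small in $n$, the numbers $2/a_n$ form an arithmetic progression and the coefficients $b_n$ are constant.

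## I. Introduction

The efficiency of a Metropolis algorithm is set by the upper part of the spectrum of its Master operator. On a continuous state space, rejected moves produce a continuum of spectrum, equal to the range of the rejection probability. The discrete eigenvalues above this continuum are the relaxation modes, and their number $\mathcal N$ depends on the jump length. When the last of them disappears, the sampling error localizes where rejection is most likely [2].

Several results on these modes are available. Diaconis, Lebeau and Michel [4] showed that, for small jumps, the leading eigenvalues are governed by the Neumann Laplacian. Borisov, Piatnitski and Zhizhina [5] gave existence criteria and counting bounds for convolution operators with a potential. For continuous jump kernels that are positive at the origin, Tadej [6] proved that a sufficiently large domain carries at least any prescribed number of modes. These works do not locate the points where $\mathcal N$ changes.

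The closest earlier work is that of Chepelianskii, Majumdar, Schawe and Trizac [1], who treated uniform jumps of maximal length $a\ge2/3$ in the box $[-1,1]$. From exact eigenvalue equations, they found $\mathcal N=1$ for $1\le a<2$, $\mathcal N=2$ for $2/3\le a<1$, and

$$\lambda_2-\tfrac12\sim e^{-3/2}\,(1-a)\,e^{-1/[2(1-a)]}\qquad(a\uparrow1).\tag{1}$$

They expected such a merging with the continuum to be the general mechanism by which $\mathcal N$ changes. Their method leads to systems of differential equations whose size grows as $a$ decreases.

This paper treats the same model for every $0<a<2$. We prove that $\mathcal N$ grows in unit steps as $a$ decreases, never drops, and gains odd and even modes in turn. This does not follow from the min–max principle, because the Master operator is not monotone in $a$. At every transition $a_n$ with $n\ge3$ we obtain an essential singularity as in (1), but with a constant prefactor. We also show that $2/a_n=n\pi/k_*+\ell_*+O(e^{-\beta n})$, where $k_*\simeq1.8955$ is the positive root of $2\sin k=k$.

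The proof uses three known ideas:

- the elimination of variables by a Schur complement;
- the Noether charge and symplectic form of a translation-invariant nonlocal equation, developed in general by Bakker and Scheel [7];
- a Hadamard formula for nonlocal eigenvalues, of the kind studied in [8].

The main new step is to show that the Noether charge has a definite sign in the relevant range.

Section II defines the model, and Section III gives general bounds which settle $a\ge2/3$. Section IV constructs the critical jump lengths. Section V derives the gap near each of them, and Section VI treats small jumps. The results are collected in the theorem of Section VII, and Section VIII concludes. The appendix contains an estimate of $a_3$ and a comparison with (1).

## II. The setup: Master equation and relaxation modes

### A. The Metropolis rule

One step of the algorithm maps a density $P$ on $[-1,1]$ to

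$$(TP)(x)=\frac1{2a}\int_{\max(-1,x-a)}^{\min(1,x+a)}P(y)\,dy+R(x)P(x),$$

where $R(x)$ is the probability that a jump from $x$ leaves the box. The operator $T$ is self-adjoint on $L^2(-1,1)$ and its integral part is compact. Its essential spectrum is therefore the range of $R$, called the singular continuum in [1].

We assume $0<a<2$ throughout, so that $\max R=1/2$. The eigenvalues above $1/2$, counted with multiplicity, are written

$$1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{\mathcal N}>\tfrac12 .$$

Parity always refers to reflection about the centre of the box.

### B. Spectral problem in units of the jump length

We take $a$ as the unit of length, so that the box becomes $[0,\ell]$ with $\ell=2/a>1$. Let $d(x)$ be the length of $[x-1,x+1]\cap[0,\ell]$, and write $\lambda=(1+\epsilon)/2$. For real $f$,

$$Q_\epsilon(f):=2\langle f,(T-\lambda)f\rangle=\iint_{|x-y|<1}f(x)f(y)-\int(\epsilon+d-1)f^2=(1-\epsilon)\|f\|^2-E(f),\tag{2}$$

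where $E(f)=\frac12\iint_{|x-y|<1}(f(x)-f(y))^2$ and all integrals run over the box.

The *index* of a quadratic form is the largest dimension of a subspace on which it is positive definite. For $\epsilon\ge0$, the index of $Q_\epsilon$ is the number of eigenvalues of $T$ above $\lambda$. In particular, $Q_0$ has index $\mathcal N+1$.

## III. General bounds and resolution for large jumps ($2/3\le a<2$)

### A. Bounds valid for all jump lengths

Cut the box into $\lceil\ell\rceil-1$ unit intervals and a last interval $J$ of length $s\in(0,1]$. Suppose that $f$ has zero mean on each piece.

- Pairs of points in the same unit interval contribute to $E(f)$ exactly the integral of $f^2$ over that interval.
- Pairs in $J$ contribute $s\int_Jf^2$.
- Pairs with one point in $J$ and the other in $[\ell-1,\ell]\setminus J$ contribute at least $(1-s)\int_Jf^2$, since the cross term vanishes.

Thus $Q_0\le0$ on a subspace of codimension $\lceil\ell\rceil$, and

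$$\mathcal N\le\lceil\ell\rceil-1.\tag{3}$$

For a lower bound, extend $f$ to $\mathbb R$ by even reflections at the walls. Then

$$E(f)\le\frac12\int_0^\ell dx\int_{-1}^1dt\,(f(x+t)-f(x))^2 .$$

The form on the right is diagonal in the basis $\cos kx$, $k=j\pi/\ell$, with eigenvalues $2-2\sin k/k$. These are below 1 for $k<k_*$. Hence

$$\mathcal N\ge n\qquad\text{if }\ \ell>n\pi/k_*.\tag{4}$$

### B. The first two transitions

For small $\eta$, let $\chi(x)=1/(x\log(1/\eta))$ on $[\eta^2,\eta]$ and $\chi=0$ elsewhere. Let $\bar\chi$ be its mirror image. We have $\int\chi=1$, and $\int(d-1)\chi^2\to0$ as $\eta\to0$, because $0\le d-1\le x$. By (2), the matrix of $Q_0$ on $(\chi,\bar\chi,1)$ tends to

$$\begin{pmatrix}1&0&1\\0&1&1\\1&1&\ell\end{pmatrix}.$$

The upper $2\times2$ block is positive definite, and so is the full matrix when $\ell>2$.

Together with (3), this gives one odd relaxation mode for $1<\ell\le2$, and one odd and one even mode for $2<\ell\le3$. These are the counts found in [1]. We set $\ell_1=1$ and $\ell_2=2$.

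## IV. Solution for $a\le2/3$

### A. Eliminating the boundary layers

Let $\ell\ge3$. The box consists of the bulk $I=[1,\ell-1]$, of length $L=\ell-2\ge1$, and two unit layers which do not interact with each other. Let $u$ be the restriction of $f$ to $I$. For $0<y<1$ put

$$f_-(y)=f(y),\qquad f_+(y)=f(\ell-y),\qquad p(y)=\epsilon+y,$$

$$\Phi_-(y)=\int_1^{1+y}u,\qquad\Phi_+(y)=\int_{\ell-1-y}^{\ell-1}u,\qquad m_\pm=\int_0^1\frac{\Phi_\pm}{p}.$$

If $K$ is the operator on $L^2(I)$ with kernel $\mathbf 1_{|x-y|<1}$, then (2) reads

$$Q_\epsilon(f)=\langle u,(K-1-\epsilon)u\rangle+\sum_\pm\Big[\Big(\int_0^1f_\pm\Big)^2+2\int_0^1f_\pm\Phi_\pm-\int_0^1pf_\pm^2\Big].$$

For any $\epsilon\ge0$, define operators on $L^2(I)$ by

$$\langle u,A_\epsilon u\rangle=\langle u,Ku\rangle+\sum_\pm\int_0^1\frac{\Phi_\pm^2}{p},\qquad\langle u,M_\epsilon u\rangle=m_-^2+m_+^2.\tag{5}$$

Let $\gamma_\epsilon(t)=\log\frac{1+\epsilon}{t+\epsilon}$. In the variable $t=x-1\in(0,1)$, the left wall term of $A_\epsilon$ has kernel $\gamma_\epsilon(\max(t,t'))$, and $m_-=\int_0^1\gamma_\epsilon(t)u(1+t)\,dt$. Both operators are thus compact and norm continuous in $\epsilon$, and $K\le A_\epsilon\le A_0$. Since $0\le\gamma_0-\gamma_\epsilon\le\log(1+\epsilon/t)$, we have, uniformly in $\ell$,

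$$\|A_\epsilon-A_0\|+\|M_\epsilon-M_0\|=O(\sqrt\epsilon).\tag{6}$$

Now let $0<\epsilon<1/(e-1)$, and set

$$\Gamma=\int_0^1\frac{dy}{p}=\log\Big(1+\frac1\epsilon\Big)>1,\qquad\tau=\frac1{\Gamma-1}.\tag{7}$$

There is a unique decomposition $f_\pm=(\Phi_\pm+c_\pm)/p+g_\pm$ with $c_\pm\in\mathbb R$ and $\int_0^1g_\pm=0$. Each bracket in $Q_\epsilon$ then equals $\int\Phi^2/p+(m+c\Gamma)^2-c^2\Gamma-\int pg^2$. Completing the square in $c$ gives

$$Q_\epsilon(f)=\langle u,(A_\epsilon-\tau M_\epsilon-1-\epsilon)u\rangle+\sum_\pm\Big[\Gamma(\Gamma-1)(c_\pm+\tau m_\pm)^2-\int_0^1pg_\pm^2\Big].\tag{8}$$

The quantities $u$, $c_\pm+\tau m_\pm$ and $g_\pm$ are independent coordinates for $f$. So the index of $Q_\epsilon$ is 2 plus the number of eigenvalues of $A_\epsilon-\tau M_\epsilon$ above $1+\epsilon$. Of the two extra directions, one is even and one is odd.

Comparing null spaces in (8), we also see that $f$ is an eigenfunction of $T$ with eigenvalue $(1+\epsilon)/2$ exactly when $u\neq0$ and

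$$(A_\epsilon-\tau M_\epsilon)u=(1+\epsilon)u,\qquad f_\pm=\frac{\Phi_\pm-\tau m_\pm}{\epsilon+y}.\tag{9}$$

We have $A_\epsilon-\tau M_\epsilon\le A_0$, with convergence in norm as $\epsilon\to0$. Therefore

$$\mathcal N+1=2+\#\{\text{eigenvalues of }A_0\text{ above }1\}.\tag{10}$$

The same count holds in each parity class, with 1 in place of 2.

### B. A conserved quantity and its sign

For use in Section VI, we allow the bulk $I$ to be $[1,\ell-1]$ with $\ell\ge3$, or $[1,\infty)$, or $\mathbb R$. An open unit layer is attached to each finite endpoint.

Given $\epsilon\ge0$ and $\nu>0$, a *profile* is a bounded real function on the bulk and its layers such that

$$\nu f(x)=\int_{x-1}^{x+1}f\qquad(x\in I),\tag{11}$$

$$(\epsilon+y)f(y)=\Phi(y):=\int_1^{1+y}f\qquad(0<y<1).\tag{12}$$

Equation (12) is imposed if there is a left layer, and its mirror image if there is a right layer.

Eigenfunctions of $A_\epsilon$ with eigenvalue $\nu>0$ are continuous, because the rows of the kernel vary continuously in $L^2$. By (5), they are exactly the restrictions to $I$ of the nonzero profiles. A profile may jump at $x=1$, and $f(1)$ denotes its bulk value.

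On $I$, a profile is Lipschitz, with $\nu f'(x)=f(x+1)-f(x-1)$ almost everywhere. Differentiation then shows that

$$H=\nu f(x)^2-2\int_{x-1}^xf(y)f(y+1)\,dy\tag{13}$$

is independent of $x\in I$. This is the Noether charge of translation invariance.

If there is a left layer, we can take $x=1$ and integrate $2\Phi\Phi'/p$ by parts. With $m=\int_0^1f$, this gives

$$H=\nu f(1)^2-\frac{\Phi(1)^2}{1+\epsilon}-\int_0^1f^2,\qquad\nu f(1)=m+\Phi(1).\tag{14}$$

**Lemma.** *If $\epsilon\ge0$ and $1\le\nu<2$, every nonzero profile has $H>0$.*

*Proof.* Normalize so that $\sup_I|f|=1$. By (12), $|f|\le1$ in the layers too. Since $\nu\ge1$, the function $f$ is 2-Lipschitz on $I$.

If the supremum is not attained, translate $f$ along a maximizing sequence and apply the Arzelà–Ascoli theorem. The limit is a profile on $\mathbb R$ which has the same $H$ and attains its supremum. Changing sign if needed, we may thus assume that $f(x)=1$ for some $x\in I$.

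Equations (11) and (13) now give

$$H=\int_{x-1}^xG(y)\,dy,\qquad G(y)=f(y)+f(y+1)-2f(y)f(y+1).$$

Since $I$ has length at least 1, the points $y$ and $y+1$ cannot both lie in layers. We split the integral accordingly.

*Both points in the bulk.* With $\sigma=f(y)+f(y+1)$,

$$G=\tfrac12\sigma(2-\sigma)+\tfrac12\big(f(y+1)-f(y)\big)^2.$$

The Lipschitz bound gives $f(y)\ge1-2(x-y)$ and $f(y+1)\ge1-2(y+1-x)$. Hence $0\le\sigma\le2$ and $G\ge0$.

If $G(y)=0$, then $f(y)$ and $f(y+1)$ are both 1 or both 0. By the same two bounds, the second case can occur only at $y=x-1/2$.

*One point in a layer.* By symmetry it suffices to treat the left layer. This case arises when $\theta=x-1<1$, and it concerns $y\in(\theta,1)$. Put

$$X(y)=p(y)-\Phi(y)=\epsilon+\int_0^y\big(1-f(1+t)\big)\,dt .$$

This function is nonnegative and nondecreasing. From $f(1+t)\ge1-2|t-\theta|$ we get

$$\Phi(\theta)\ge\theta-\theta^2\ge0,\qquad\Phi(y)-\Phi(\theta)\ge(y-\theta)-(y-\theta)^2>0\quad(\theta<y<1).$$

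In particular $0<f\le1$ on $(\theta,1)$.

Since $f=\Phi/p$, $\Phi'(y)=f(y+1)$ and $X\Phi/(X+\Phi)=\Phi-\Phi^2/p$, we have the identity

$$G=f(1-f)+\Big(\frac{X\Phi}{X+\Phi}\Big)'.$$

The function $X\Phi/(X+\Phi)$, taken to be 0 at the origin, is nondecreasing in each of its two nonnegative arguments. Both arguments are at least as large at $y=1$ as at $y=\theta$. Therefore

$$\int_\theta^1G\ge\int_\theta^1f(1-f)\ge0.$$

If this integral of $G$ vanishes, then $f=1$ on $(\theta,1)$. In that case $\Phi=p$ there, and so $f(y+1)=\Phi'(y)=1$ as well.

Adding the pieces gives $H\ge0$. Equality would force $f=1$ almost everywhere on $[x-1,x+1]$. Then (11) would give $\nu=2$, which is excluded. ∎

The lemma has three consequences.

**(a)** *Every eigenvalue $\nu\ge1$ of $A_\epsilon$ is simple.* If $\nu<2$, the lemma and (14) show that $f(1)\ne0$ for each nonzero profile, so the eigenspace is one-dimensional. Evaluating (11) at a maximum of $|f|$ shows that $\nu\le2$ always, and that equality forces $f$ to be constant. For $\epsilon=0$ the constant function is a profile with $\nu=2$, so 2 is the top eigenvalue of $A_0$.

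**(b)** *If $\nu=1+\epsilon<2$, a nonzero profile with a left layer has $m\ne0$.* Indeed, (14) becomes

$$H=\frac{m^2+2m\Phi(1)}{1+\epsilon}-\int_0^1f^2.\tag{15}$$

**(c)** *Within each parity class, the eigenvalues of $T$ in $(1/2,1)$ are simple.* An eigenfunction $\Psi$ is continuous. It satisfies (11) with $\nu=1+\epsilon$, and $(\epsilon+y)\Psi(y)=\int_0^1\Psi+\Phi(y)$ in the left layer. If $\Psi$ had definite parity and $\int_0^1\Psi=0$, it would be a profile with $m=0$, contradicting (b). So $\Psi\mapsto\int_0^1\Psi$ is injective on each parity eigenspace.

### C. The critical jump lengths

List the min–max values of $A_0$ in decreasing order, starting the labels at 2:

$$2=\nu_2>\nu_3(\ell)\ge\nu_4(\ell)\ge\cdots.$$

With this labelling, (10) says that $\mathcal N$ is the largest $n$ for which $\nu_n>1$.

To vary $\ell$, set $r=1/L$ and $u(1+Ls)=v(s)$. Then $A_0$ becomes $L\,\mathcal K_r$, where $\mathcal K_r$ acts on $L^2(0,1)$ with kernel

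$$\mathcal K_r(s,t)=\mathbf 1_{|s-t|<r}+\log_+\frac r{\max(s,t)}+\log_+\frac r{\max(1-s,1-t)}.\tag{16}$$

Here $\log_+=\max(\log,0)$. Extending $v$ by zero, we have

$$(\partial_r\mathcal K_rv)(s)=v(s+r)+v(s-r)+\frac{\mathbf 1_{s<r}}r\int_0^rv+\frac{\mathbf 1_{s>1-r}}r\int_{1-r}^1v .$$

This is a strongly continuous, locally bounded family of operators. So $\mathcal K_r$ is locally Lipschitz in norm and strongly $C^1$, and the same holds for its resolvent and its Riesz projections. Each $\nu_n$ is therefore continuous on $[3,\infty)$. For $\ell>3$, a simple positive eigenvalue $\nu$ and its normalized eigenvector $v_r\in L^2$ are locally $C^1$.

Computing $\langle v_r,\partial_r\mathcal K_rv_r\rangle$ and returning to $u$, we find

$$L\|u\|^2\frac{d\nu}{d\ell}=\nu\|u\|^2-2\int_1^{\ell-2}u(y)u(y+1)\,dy-\Phi_-(1)^2-\Phi_+(1)^2.$$

The right side is the integral of (13) over $x\in I$. Indeed, in that integral the product $f(y)f(y+1)$ has weight 1 on $[1,\ell-2]$ and weight $y$ on $(0,1)$. The latter part gives $2\int_0^1yf(y)f(y+1)\,dy=\Phi_-(1)^2$, and the right layer is similar. We thus obtain the Hadamard formula

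$$\frac{d\nu}{d\ell}=\frac H{\|u\|^2}.\tag{17}$$

In fact $\nu$ is $C^2$. By (14), $H$ is a smooth function of $\nu$ and of the three quantities

$$\Phi(1)=L\int_0^rv_r,\qquad m=L\int_0^rv_r(s)\log\frac rs\,ds,\qquad\int_0^1f^2=L\int_0^r\Big(\frac1s\int_0^sv_r\Big)^2ds.$$

Each of these is $C^1$ in $r$. This follows from the $C^1$ dependence of $v_r$ in $L^2$, from Hardy's inequality, and from the joint continuity of $v_r(s)$, which the eigenvalue equation provides.

We next show that $\nu_3(3)<1$. For $\ell=3$ and $\int u=0$, we have $\langle u,Ku\rangle=0$. The Cauchy–Schwarz inequality gives

$$\int_0^1\frac{\Phi_-^2}y\le\int_0^1(1-t)\,u(1+t)^2dt,\qquad\int_0^1\frac{\Phi_+^2}y\le\int_0^1t\,u(1+t)^2dt,$$

with equality only for constant $u$. Hence $\langle u,A_0u\rangle<\|u\|^2$ for every nonzero $u$ of zero mean, and the claim follows by compactness.

Now fix $n\ge3$. We know that $\nu_n(3)<1$, and by (4) that $\nu_n(\ell)>1$ for $\ell>n\pi/k_*$. By (a), (17) and the lemma, $\nu_n'(\ell)>0$ wherever $\nu_n(\ell)\ge1$. So there is a unique $\ell_n>3$ with $\nu_n(\ell_n)=1$, and $\nu_n>1$ exactly when $\ell>\ell_n$.

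Simplicity gives $\ell_n<\ell_{n+1}$. Combining this with Section III, we have for all $n\ge1$

$$\mathcal N=n\iff\ell_n<\ell\le\ell_{n+1},\qquad\qquad n\le\ell_n\le n\pi/k_*.\tag{18}$$

The critical jump lengths are $a_n=2/\ell_n$.

### D. Parity of the modes

We show that, for $n\ge3$ and $\ell\ge\ell_n$, the eigenfunction of $\nu_n$ has parity $(-1)^n$. The eigenvalue stays simple on this range, so its parity does not change. It is therefore enough to consider large $L$.

We first treat $K$, by a standard estimate in the spirit of [9]. Label its even eigenvalues $\kappa_1\ge\kappa_3\ge\cdots$ and its odd eigenvalues $\kappa_2\ge\kappa_4\ge\cdots$. For $u\in H^1_0(I)$, extended by zero,

$$\langle u,(2-K)u\rangle=\int_0^1\|u(\cdot+t)-u\|_{L^2(\mathbb R)}^2\,dt\le\tfrac13\|u'\|^2.$$

Sine trial functions then give $\kappa_i\ge2-\frac13(i\pi/L)^2$.

For an upper bound, extend $u$ by zero to $[\frac12,\ell-\frac12]$ and then to $\mathbb R$ by odd reflections. The images lie at distance at least 1 from $I$. So $K$ is a compression of the operator with eigenfunctions $\sin k(x-\frac12)$ and eigenvalues $2\sin k/k$, where $k=i\pi/(L+1)$.

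The min–max principle in each parity class now gives, for fixed $i$,

$$\kappa_i=2-\frac{\pi^2i^2}{3L^2}+O(L^{-3}).$$

For large $L$, the $(n-1)$th largest eigenvalue of $K$ is thus simple, exceeds 1, and has parity $(-1)^n$.

As $\epsilon$ goes from $\infty$ to 0, the operator $A_\epsilon$ moves continuously from $K$ to $A_0$. Its $(n-1)$th largest eigenvalue stays above 1 because $A_\epsilon\ge K$. By (a) it stays simple, so its parity does not change. At $\epsilon=0$ this eigenvalue is $\nu_n$, which proves the claim.

By the parity version of (10), when $\mathcal N=n$ there are $\lceil n/2\rceil$ odd and $\lfloor n/2\rfloor$ even relaxation modes.

## V. Zooming around a transition

Fix $n\ge3$. Let $\delta=\ell-\ell_n\downarrow0$ and set $\epsilon=2\lambda_n-1>0$.

First, $\epsilon\to0$. Indeed, for fixed small $\epsilon_0>0$, we eventually have $\nu_n(\ell)\le1+\epsilon_0$. By (8), the index of $Q_{\epsilon_0}$ is then at most $n$, so $\epsilon\le\epsilon_0$.

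For small $\delta$ and $\tau$, the operator $A_0-\tau M_0$ has exactly one eigenvalue in a fixed neighbourhood of 1, and it is simple. Second-order perturbation theory gives this eigenvalue as

$$\nu_n(\ell)-q(\ell)\tau+\rho(\ell)\tau^2+O(\tau^3),\qquad q=\frac{2m^2}{\|u\|^2},$$

uniformly for $\ell$ near $\ell_n$. Here $u$ and $m$ belong to the eigenvalue $\nu_n(\ell)$ of $A_0$. The function $q$ is $C^1$ by Section IV C, and $q(\ell_n)>0$ by (b). The function $\rho$ is continuous, since the rescaled operators are norm continuous in $\ell$.

By (9) and (6), this eigenvalue equals $1+O(\sqrt\epsilon)$ when $\tau$ is given by (7). Since $\sqrt\epsilon=O(\tau^3)$,

$$\nu_n(\ell)-1=q(\ell)\tau-\rho(\ell)\tau^2+O(\tau^3).$$

It follows that $\tau\sim\delta/b_n$, where by (17)

$$b_n=\frac{q(\ell_n)}{\nu_n'(\ell_n)}=\frac{2m^2}H\bigg|_{\ell=\ell_n}>0.\tag{19}$$

Because $\nu_n$ is $C^2$ and $q$ is $C^1$, we can go one order further:

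$$\frac1\tau=\frac{q(\ell)-\rho(\ell)\tau+O(\tau^2)}{\nu_n(\ell)-1}=\frac{b_n}\delta+\Big[\frac{q'}{\nu_n'}-\frac{q\,\nu_n''}{2(\nu_n')^2}-\frac\rho q\Big]_{\ell_n}+o(1).$$

Now $\log(1/\epsilon)=1+1/\tau+o(1)$ by (7), while $1/\delta=a_n^2/[2(a_n-a)]-a_n/2$. Hence, for some constant $C_n>0$,

$$\lambda_n-\frac12=\big(C_n+o(1)\big)\exp\Big(-\frac{b_na_n^2}{2(a_n-a)}\Big).\tag{20}$$

The essential singularity comes from the logarithm in (7). The same mechanism produces exponentially weak bound states for two-dimensional Schrödinger operators [10].

Equation (9) also gives the shape of the new mode. Take $\|u\|=1$ there. After rescaling and up to sign, $u$ converges to the critical eigenvector, so $m_\pm$ have nonzero limits whose ratio is $(-1)^n$.

The terms $\Phi_\pm/p$ stay bounded in $L^2$ by Hardy's inequality. The terms $\tau m_\pm/p$ have norm of order $\tau/\sqrt\epsilon\to\infty$, so they dominate. In the original box, with $\xi=a(2\lambda_n-1)$, the normalized eigenfunction is therefore

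$$\Psi_n(x)=\pm\sqrt{\frac\xi2}\,\Big[\frac1{\xi+1+x}+\frac{(-1)^n}{\xi+1-x}\Big]+o(1)\quad\text{in }L^2(-1,1).\tag{21}$$

## VI. The limit of small jumps

In this section $\epsilon=0$ and $\nu=1$, and $f_n$ is the profile at $\ell=\ell_n$. It has parity $(-1)^n$.

### A. Convergence of the critical profiles

We use the following consequence of the lemma.

*Suppose that functions $g_j$ satisfy (12), satisfy (11) on $[1,S_j]$, and obey $|g_j|\le1$ on $(0,S_j+1)$. Suppose also that $|g_j(x_j)|\ge1/2$ at points $x_j\ge1$ with $S_j-x_j\to\infty$. Then*

$$\liminf_jH(g_j)>0.\tag{22}$$

To see this, note that $g_j$ is 2-Lipschitz on $[1,S_j]$. Along any subsequence we can therefore extract a locally uniform limit: of $g_j$ if $x_j$ stays bounded, and of $g_j(x_j+\cdot)$ if $x_j\to\infty$. The limit is a nonzero profile on $[1,\infty)$ or on $\mathbb R$, and $H$ passes to the limit. The lemma gives (22).

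Apply (22) to $f_n$, normalized by $\sup|f_n|=1$. By parity, the maximum is attained in $[1,\ell_n/2]$, so $H(f_n)$ is bounded away from zero. Equation (15) gives $H(f_n)\le3|m(f_n)|$. We can thus renormalize so that $m(f_n)=1$, and the $f_n$ remain uniformly bounded.

Next let $S\ge2$, and let $g$ be bounded, satisfy (12), satisfy (11) on $[1,S+D-1]$, and have $m(g)=0$. If $D$ is a large enough absolute constant, then

$$\sup_{(0,S)}|g|\le\tfrac12\sup_{(0,S+D)}|g|.\tag{23}$$

Otherwise there would be counterexamples with $D\to\infty$, normalized so that the supremum on the right is 1. By (12), each has a point of $[1,S]$ where $|g|>1/2$. Each has $H\le0$ by (15). This contradicts (22).

Iterating (23) for $g=f_n-f_{n'}$ with $n'>n$ gives

$$\sup_{(0,S)}|f_n-f_{n'}|\le C\,2^{-(\ell_n-S)/D}\qquad(2\le S\le\ell_n).$$

So $f_n$ converges locally uniformly to a profile $f_\infty$ on the half-line, with $m(f_\infty)=1$. Since $\ell_n\ge n$, the error on $(0,2)$ is $O(e^{-\beta n})$, where $\beta=(\log2)/D$. By (15) and (19),

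$$b_n=b_*+O(e^{-\beta n}),\qquad b_*=2/H(f_\infty)>0.\tag{24}$$

### B. Spacing of the transitions

For two solutions $f,g$ of (11), the Wronskian

$$W(f,g)=\iint_{y<x<z,\ z-y<1}\big(f(y)g(z)-g(y)f(z)\big)\,dy\,dz$$

does not depend on $x$ in the bulk. Indeed, its derivative is $f(x)\int_{x-1}^{x+1}g-g(x)\int_{x-1}^{x+1}f=0$.

The wave $e^{ik_*x}$ solves (11), and we write $w(f)=W(f,e^{ik_*x})$. Evaluating at $x=1$ gives $w(f_n)=w(f_\infty)+O(e^{-\beta n})$.

We claim that $w(f_\infty)\ne0$. Let $\tilde f$ be a limit of translates $f_\infty(x_j+\cdot)$ with $x_j\to\infty$. It is a profile on $\mathbb R$, with $H(\tilde f)=H(f_\infty)>0$ and $|w(\tilde f)|=|w(f_\infty)|$.

The Fourier transform of $\tilde f$ is supported on the real zeros of $1-2\sin k/k$, which are $\pm k_*$. Since $\tilde f$ is bounded and nonzero, it equals $\alpha e^{ik_*x}+\bar\alpha e^{-ik_*x}$ with $\alpha\ne0$. As $k_*<\pi$,

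$$|w(\tilde f)|=2|\alpha|\int_0^1t\sin(k_*t)\,dt>0,$$

which proves the claim.

The function $\cos[k_*(x-\ell_n/2)+n\pi/2]$ has the same parity as $f_n$. Their Wronskian at $x=\ell_n/2$ changes sign under reflection, so it vanishes:

$$\operatorname{Re}\big[e^{i(n\pi-k_*\ell_n)/2}\,w(f_n)\big]=0.$$

Hence $k_*\ell_n=n\pi+\vartheta+2\pi j_n+O(e^{-\beta n})$, for a constant $\vartheta$ and some integers $j_n$.

Since $\ell_{n+1}>\ell_n$, the sequence $j_n$ is eventually nondecreasing. Since $k_*\ell_n\le n\pi$, it is bounded above. It is therefore eventually constant, and for some real $\ell_*$,

$$\frac2{a_n}=\frac{n\pi}{k_*}+\ell_*+O(e^{-\beta n}).\tag{25}$$

## VII. Summary of the relaxation spectrum

**Theorem.** *Consider the Metropolis walk in $[-1,1]$ with jumps uniform in $[-a,a]$, where $0<a<2$. There is a strictly decreasing sequence $a_1=2>a_2=1>a_3>\cdots$, with*

$$\frac{2k_*}{\pi n}\le a_n\le\frac2n\qquad\text{and}\qquad0.563<a_3<\frac23,$$

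*that has the following properties.*

**Range $a_{n+1}\le a<a_n$, for $n\ge1$.** *There are exactly $n$ eigenvalues in $(1/2,1)$, counted with multiplicity. Of the corresponding modes, $\lceil n/2\rceil$ are odd and $\lfloor n/2\rfloor$ are even. Modes of the same parity have distinct eigenvalues.*

**Critical points $a_n$, for $n\ge3$.** *These are exactly the values $a\le2/3$ for which $r=a/(2-2a)$ is an eigenvalue of the kernel $\mathcal K_r$ in (16). This eigenvalue is simple, and its eigenfunction has parity $(-1)^n$.*

**Limit $a\uparrow a_n$, for fixed $n\ge3$.** *With $b_n>0$ given by (19) and some constant $C_n>0$,*

$$\lambda_n-\frac12\sim C_n\exp\Big(-\frac{b_na_n^2}{2(a_n-a)}\Big).$$

*The eigenfunction concentrates at the walls with the shape (21).*

**Limit $n\to\infty$.** *There are constants $\ell_*\in\mathbb R$, $b_*>0$ and $\beta>0$ such that*

$$\frac2{a_n}=\frac{n\pi}{k_*}+\ell_*+O(e^{-\beta n}),\qquad b_n=b_*+O(e^{-\beta n}).$$

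The first two parts were proved in Sections III and IV, the third in Section V and the fourth in Section VI. The bound $a_3>0.563$ is proved in the appendix.

## VIII. Conclusion

For uniform jumps in a box, every transition after the one found in [1] is the merging of a single eigenvalue with the top of the continuum, with a gap that vanishes to all orders. This confirms, for this model, the scenario proposed there.

Two features of the transition at $a=1$ are not typical. The first is the factor $1-a$ in (1), which is absent at every later transition.

The second is that $2/a$ is an integer there, so that the transition coincides with a change in the interval splitting used in [1]. The spacing $\pi/k_*$ in (25) is irrational: otherwise $k_*=2\sin k_*$ would be algebraic, and so would $\pi$. The numbers $2/a_n$ are therefore equidistributed modulo 1, and they are integers for at most a set of $n$ of density zero.

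The analysis concerns only the spectrum above $1/2$. It does not give the constants in closed form, and it does not exclude crossings between modes of opposite parity away from the transitions. The lemma relies on the jumps being uniform, and its extension to other jump distributions is left open.

## Appendix: Estimate of $a_3$ and comparison with the solution at $a=1$

Take the odd trial function $u(x)=x-\ell/2$ in (5), with $\epsilon=0$ and $s=L-1$. Then $\|u\|^2=L^3/12$ and

$$\langle u,A_0u\rangle=\Big(\frac{L^2s^2}4-\frac{Ls^3}3+\frac{s^4}{12}\Big)+\Big(\frac{L^2}4-\frac L3+\frac18\Big).$$

The first bracket comes from $K$ and the second from the two walls.

At $L=1.55$ this gives $\langle u,A_0u\rangle>0.312$ and $\|u\|^2<0.311$. Since $u$ is orthogonal to the constants, $\nu_3(3.55)>1$. Hence $a_3>2/3.55>0.563$.

Formula (19) was proved only for $n\ge3$, but it can be evaluated formally at $\ell=2$ as a consistency check. There the bulk shrinks to a point, and $f=1$ solves the layer equations. Thus $m=\Phi(1)=1$, and (15) gives $H=2$, so that $b_2=1$. With $a_2=1$, the exponent in (20) becomes $-1/[2(1-a)]$, in agreement with (1).
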